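# Online Regression with Changing Predictors Is Hard to Tune under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** KAARCh, the algorithm of Busuttil and Kalnishkan for regression with a changing dependency, has to be told how the dependency changes. We ask whether this can be learnt efficiently when the data come from the algorithm's own Gaussian model, only some variances are unknown, and the signals may depend on earlier outcomes. If pseudorandom functions of logarithmic depth exist, the answer is negative. For every $\tau>0$ and arbitrarily large horizons $T$, we construct a known deterministic feedback rule, in dimension at most $T^\tau$, and a set of periodic, polynomially bounded schedules of variances. Aggregation has expected square-loss regret at most $T^\tau$ with respect to the correctly tuned forecaster, whereas every polynomial-time learner has regret at least $T^{1-\tau}$ for some schedule. The same gap occurs at a constant rate of change when the kernel is an unknown sum of known kernels. For linear regression at a constant rate, where the learner is only unaware of which coefficients move, we obtain the lower bound $T^{1/2-\tau}$.

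## 1 Introduction

In online regression a learner is shown a signal $\mathbf x_t$ and must forecast an outcome $y_t$. Busuttil and Kalnishkan [1] extended the Aggregating Algorithm for Regression [2] to experts that change with time. Their expert forecasts $\mathbf x_t'(\theta_1+\dots+\theta_t)$, and the change $\theta_t$ has a Gaussian prior with variance proportional to $1/a_t$. The resulting algorithms, AARCh and its kernel version KAARCh, leave the numbers $a_t$ and the kernel to the user.

In principle the choice is cheap, since one can aggregate over the candidates and pay the logarithm of their number. This is practical for a single unknown rate. A seasonal pattern of rates, or a separate rate for each coefficient, gives exponentially many candidates. We study whether an efficient learner can then approach the correctly tuned forecaster.

We give the learner favourable conditions. The changes really are drawn from the prior, and the noise is standard Gaussian. The signals come from a deterministic rule that the learner knows. The rule sees the earlier outcomes, as the protocol of [1] permits, but it sees neither the predictor nor the unknown variances. Such feedback leaves the likelihood unchanged, so it is ignorable in the statistical sense [3].

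We show that, under a standard cryptographic assumption, there are rules for which tuning is nevertheless intractable. The table gives the regret forced on every polynomial-time learner. In each row $\tau>0$ is arbitrary, at most $T^\tau$ bits are unknown, and an unrestricted learner has regret at most $T^\tau$.

| Model | Unknown | Regret |
|---|---|---|
| Linear, dimension $\le T^\tau$ | periodic $a_t$, of polynomial range | $T^{1-\tau}$ |
| Linear, dimension $\le T^\tau$, constant rate | which coefficients move | $T^{1/2-\tau}$ |
| Kernel, $a_t=1$ | which base kernels are present | $T^{1-\tau}$ |

The learner may use any forecasts, including ones that no choice of parameters would produce. The proof makes the Kalman filter evaluate a Boolean formula in the unknown variances. The rule steers its signals so that the outcomes show the value of the formula and conceal the intermediate steps.

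Most of the work following [1] bounds the regret with respect to a sequence of predictors; see [4, 5] and, more recently, [6, 7]. These bounds do not address coming within $o(T)$ of a tuned filter. The estimation of filter variances goes back to [8]. The closest work is [9], which gives finite-sample guarantees for random-walk regression with two unknown variances and signals fixed in advance. Likelihood maximisation for linear covariance models is shown in [10] to behave like a convex problem, given enough independent samples. For time-invariant systems one can compete with the Kalman filter efficiently, and with polylogarithmic regret under stochastic noise [11–13]. Our results rule out a general analogue for changing predictors under feedback.

Deriving hardness of prediction from cryptography is due to [14]. It is applied to hidden Markov models in [15] and to exploration in [16]. We use Barrington's theorem [17], a change of coordinates resembling Kilian's randomisation of branching programs [18], and the conditioning of Gaussian matrices on adaptive linear measurements, as in [19].

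## 2 Background

Vectors are columns and a prime denotes transposition. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{TV}$ for total variation distance. We use the chain rule, the data-processing inequality and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

### 2.1 Protocol and Loss

On trial $t=1,\dots,T$ the learner $S$ receives $\mathbf x_t\in\mathbb R^n$, announces $\gamma_t\in\mathbb R$, and then receives

$$y_t=\mathbf x_t'\mathbf w_t+\varepsilon_t,\qquad \mathbf w_t=\theta_1+\dots+\theta_t. \tag{1}$$

The changes $\theta_t\sim\mathcal N(0,\mathbf Q_t)$ and the noise variables $\varepsilon_t\sim\mathcal N(0,1)$ are independent. A *feedback rule* gives $\mathbf x_t$ as a function of $y_1,\dots,y_{t-1}$. A trial with $\mathbf x_t=0$ is *idle*.

A *tuning problem* consists of a horizon, a rule, and a finite set $\mathcal B$ of candidates, each of which specifies $\mathbf Q_1,\dots,\mathbf Q_T$. The learner knows everything except the true candidate $b$. Under the law $P_b$ of the outcomes, $y_t$ is conditionally $\mathcal N(m_t,v_t)$ given the past, with $m_t$ and $v_t$ computed by the Kalman filter. The regret is

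$$R_T(S,b)=\mathbb E_b\sum_{t=1}^T\bigl((y_t-\gamma_t)^2-(y_t-m_t)^2\bigr)=\mathbb E_b\sum_{t=1}^T(\gamma_t-m_t)^2 .$$

A learner is *efficient* if it is a probabilistic polynomial-time algorithm. It receives real numbers randomly rounded to a polynomial number of binary places, with the polynomial of its choice.

### 2.2 Linear and Kernel Predictors

For $\mathbf Q_t=\mathbf I/a_t$, the law of the changes is the prior of AARCh with $Y=1$. In the kernel version the changes are independent centred Gaussian processes with covariances $k/a_t$. Put

$$\bar{\mathbf K}=\Bigl(k(\mathbf x_i,\mathbf x_j)\sum_{t\le\min(i,j)}\frac1{a_t}\Bigr)_{i,j},\qquad 
\Phi(a)=\mathbf y'(\bar{\mathbf K}+\mathbf I)^{-1}\mathbf y+\ln\det(\bar{\mathbf K}+\mathbf I). \tag{2}$$

Then $\Phi(a)$ is the right-hand side of [1, Theorem 4] with $Y=1$, minimised over the experts. With or without feedback, the density of the outcomes is $(2\pi)^{-T/2}e^{-\Phi(a)/2}$.

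KAARCh itself outputs $m_t/v_t$, a shrinkage designed for bounded outcomes. Our benchmark is $m_t$, the optimal forecast under (1).

### 2.3 Pseudorandom Functions and Branching Programs

**Assumption 1.** *There are functions $F_d(s,z)\in\{0,1\}$, with $z\in\{0,1\}^d$ and an efficiently samplable key $s$, that are computed by polynomial-time constructible circuits of fan-in two and depth $O(\log d)$. No probabilistic polynomial-time oracle algorithm distinguishes $F_d(s,\cdot)$ from a uniformly random function with non-negligible advantage.*

This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [20].

**Theorem 1 ([17]).** *Let $\boldsymbol\Gamma$ be the permutation matrix of a 5-cycle. A circuit of fan-in two and depth $D$ can be converted, in time $2^{O(D)}$, into a list of $2^{O(D)}$ instructions, each choosing one of two $5\times5$ permutation matrices according to one input bit. The product of the chosen matrices is $\mathbf I$ if the circuit outputs 0, and $\boldsymbol\Gamma$ if it outputs 1.*

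Apply this to $F_d$. For fixed $z$, the instructions that read $z$ become constants. We obtain $\ell$ pairs of matrices $\boldsymbol\Pi_j^0,\boldsymbol\Pi_j^1$ depending only on $z$, and a string $b=b(s)\in\{0,1\}^\ell$ depending only on $s$, such that

$$\boldsymbol\Pi_\ell^{b_\ell}\cdots\boldsymbol\Pi_1^{b_1}=\boldsymbol\Gamma^{f_z},\qquad f_z=F_d(s,z). \tag{3}$$

By inserting identity instructions we arrange that $\ell\ge3$ is odd and that $b_j=0$ for odd $j$. Our candidate set $\mathcal B$ consists of all strings $b(s)$.

From now on $N=N(d)\ge d$ is an arbitrary polynomial, $d$ is sufficiently large, and $z$ runs through $1,\dots,N$. The symbol $\operatorname{poly}(d)$ denotes a polynomial that does not depend on the choice of $N$. In particular, $\ell\le\operatorname{poly}(d)$.

## 3 Feedback Rules

We first describe an experiment on Gaussian matrices that do not change. We then give three ways of repeating it within model (1). The lemmas are in the appendix.

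### 3.1 The Episode

Fix $z$, and let $\lambda=2\ell$ and $q=5\ell-4$. Let $\mathbf G_1,\dots,\mathbf G_\ell$ be independent $5\times q$ matrices of standard Gaussian variables. For $\beta\in\{0,1\}$, the *slot* $\mathbf G_j^\beta$ equals $\mathbf G_j$ if $b_j=\beta$, in which case it is *active*. Otherwise it equals zero.

A *probe* is a linear functional $\xi$ of the slots. Its result is the value of $\xi$ plus independent standard Gaussian noise. Without knowing $b$, one can probe

$$\mathbf A_j=\mathbf G_j^0+\mathbf G_j^1=\mathbf G_j,\qquad 
\mathbf Z_j=\boldsymbol\Pi_j^0\mathbf G_j^0+\boldsymbol\Pi_j^1\mathbf G_j^1=\boldsymbol\Pi_j^{b_j}\mathbf G_j .$$

With $\mathbf e_j$ the standard basis of $\mathbb R^\ell$, define

$$\mathbf J_1=\lambda^{-2}\mathbf I,\quad \mathbf J_{j+1}=\mathbf J_j+(\mathbf e_j-\mathbf e_{j+1})(\mathbf e_j-\mathbf e_{j+1})',\quad \mathbf J=\mathbf J_\ell+\mathbf e_1\mathbf e_1',$$

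and let $\rho=(\mathbf J^{-1})_{\ell1}$. An *episode* starts with $\mathbf U_1=\mathbf I_q$ and runs as follows.

1. For $j=1,\dots,\ell-1$, perform *link* $j$. Probe all entries of $\lambda(\mathbf Z_j-\mathbf A_{j+1})\mathbf U_j$, obtaining a matrix $\mathbf Y_j$. Let the columns of $\mathbf V_j$ be an orthonormal basis of $\ker\mathbf Y_j$, and put $\mathbf U_{j+1}=\mathbf U_j\mathbf V_j$.
2. Each link removes five columns, so $\mathbf u=\mathbf U_\ell$ is a unit vector. Probe the five entries of $\lambda\mathbf A_1\mathbf u$, obtaining $\mathbf r$. Put $\mathbf g=\mathbf r-\boldsymbol\Gamma\mathbf r$.
3. Probe $\sigma\lambda\,\mathbf g'\mathbf Z_\ell\mathbf u$, where $\sigma=\min\{1/(\sqrt\ell\,\|\mathbf g\|),\ 2/(\rho\|\mathbf g\|^2)\}$.

To compute $\mathbf V_j$, apply Gram–Schmidt to the rows of $\mathbf Y_j$ followed by the standard basis vectors from the sixth onwards. Degenerate cases have probability zero and are ignored.

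An episode has $h\le13\ell^2$ probes. Each satisfies $\|\xi\|\le2\lambda$, and exactly half of $\|\xi\|^2$ falls on active slots, whatever $b$ is. By Lemma 1, the law of the results depends on $b$ only through $f_z$.

### 3.2 Reading a Coordinate

To reuse a coordinate, the rule first measures it. Suppose that $\mathbf x'\theta_t$ has variance 1 on $d+1$ consecutive trials. A *reading* of the direction $\mathbf x$ uses the signals $2^{-d}\mathbf x,\dots,2^{-1}\mathbf x,\mathbf x$ on these trials. The gradual increase keeps the forecasting errors small.

Let $\omega$ be the value of $\mathbf x'\mathbf w_t$ on the last of these trials. The vector of outcomes is $\omega\mathbf c+\boldsymbol\eta$, where $\mathbf c=(2^{-d},\dots,1)'$. The vector $\boldsymbol\eta$ is a linear function of the noise and changes on these trials, with a known nonsingular covariance.

The generalised least squares estimate is $\hat\omega=\omega+\zeta$, where $\zeta$ is a linear function of $\boldsymbol\eta$. We have $\operatorname{Var}\zeta\le1$, because the last outcome alone is an unbiased estimate with variance 1. The outcomes can be written as

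$$\hat\omega\,\mathbf c+(\boldsymbol\eta-\zeta\mathbf c), \tag{4}$$

and the residual $\boldsymbol\eta-\zeta\mathbf c$ is independent of $\zeta$.

### 3.3 Unknown Rates

Here $\mathbf Q_t=\mathbf I/a_t$. Take a block $B_j^0$ of $5q$ coordinates for every $j$, and a second block $B_j^1$ for every even $j$. Let $M$ be a large number. Period $z$ has the following timetable, in which $1/a_t=1$ unless stated otherwise.

1. An idle trial with $1/a_t=M^4$.
2. Readings of all coordinates of $B_j^0$ for odd $j$, followed by an idle trial with $1/a_t=M^3$.
3. For $j=2,4,\dots,\ell-1$:
   - readings of $B_j^0$, followed by an idle trial on which $1/a_t=M^2$ if $b_j=0$;
   - readings of $B_j^1$, followed by an idle trial on which $1/a_t=M$ if $b_j=1$;
   - links $j-1$ and $j$ of episode $z$.
4. The last six probes of episode $z$.

Let $\mathbf D_j^\beta$ be the current value of $\mathbf w_t$ on $B_j^\beta$, minus the estimates from this period's readings. In place of the slots the rule uses

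$$\begin{aligned}
&\widetilde{\mathbf G}_j^0=M^{-3/2}\mathbf D_j^0, &&\widetilde{\mathbf G}_j^1=0 &&(j\text{ odd}),\\
&\widetilde{\mathbf G}_j^0=M^{-1}\mathbf D_j^0, &&\widetilde{\mathbf G}_j^1=M^{-1/2}\mathbf D_j^1 &&(j\text{ even}).
\end{aligned}\tag{5}$$

Applied to these matrices, a probe has the form $\mathbf x'\mathbf w_t-o$ with $\mathbf x$ and $o$ known. The rule issues the signal $\mathbf x$ and takes $y_t-o$ as the result. The length $p$ of a period does not depend on $M$ or $N$.

### 3.4 A Constant Rate

A *cell of type* $j$ is a pair of coordinates labelled 0 and 1. Coordinate $b_j$ performs a random walk with steps of variance 1, and the other stays at zero. Different cells are independent. The sum of the two coordinates is a standard random walk for every $b$, and reading a cell means reading this sum.

Take two cells of type $j$, with sums $\omega_1(t),\omega_2(t)$ and readings $\hat\omega_1,\hat\omega_2$. Let $(\nu_1,\nu_2)$ be the unit vector proportional to $(\hat\omega_2,-\hat\omega_1)$. Combining the coordinates labelled $\beta$ with these weights gives zero if $\beta\ne b_j$. If $\beta=b_j$, it gives

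$$X(t)=\sum_{i=1}^2\nu_i\omega_i(t)=\sum_{i=1}^2\nu_i\bigl(\omega_i(t)-\hat\omega_i\bigr). \tag{6}$$

We call this a *centred cell*. The rule has cancelled the accumulated position without finding out which coordinate holds it.

Put $\delta=1/(4\lambda^2)$ and $W=2h^2/\delta$. Assign $1+h(h+1)/2$ centred cells of type $j$ to each entry of $\mathbf G_j$. Period $z$ consists of $K$ idle trials, a reading of every cell, $W$ idle trials, and the $h$ probes of episode $z$. For a centred cell define

$$W_X=\sum_{i=1}^2\nu_i^2(\operatorname{Var}\zeta+n_i)\ge W,$$

where $n_i$ is the number of trials between the reading of cell $i$ and the episode.

The cells keep moving during the episode. To compensate, on probe $t$ the rule combines the centred cells of each entry with the coefficients of Lemma 2, using the same coefficients for both labels. This gives substitutes for the two slots. The rule applies $\alpha\xi$ to the substitutes, where

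$$\alpha=(1-\delta\|\xi\|^2/2)^{-1/2}\in[1,\sqrt2],$$

and takes the outcome divided by $\alpha$ as the result.

### 3.5 The Kernel Case

Let the signals be pairs $(z,\mathbf x)$. Let $I_j^\beta$ be the set of coordinates labelled $\beta$ in cells of type $j$, and put

$$k_j^\beta\bigl((z,\mathbf x),(\tilde z,\tilde{\mathbf x})\bigr)=\mathbf 1_{z=\tilde z}\sum_{i\in I_j^\beta}x_i\tilde x_i,\qquad k_b=\sum_{j=1}^\ell k_j^{b_j}.$$

With kernel $k_b$ and $a_t=1$, every $z$ has its own independent cells. An unused cell already has mean zero, so it can serve as a centred cell, with $W_X$ equal to the number of trials before its episode. The rule waits for $W$ trials and then runs the $N$ episodes one after another, making the probes as in Sect. 3.4.

## 4 Lower Bounds

We say that a family of tuning problems *separates* if the following hold for every polynomial $N(d)\ge d$.

- **(a)** For all large $d$, some learner has $R_T\le51\ell$ for every $b\in\mathcal B$.
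- **(b)** For every efficient learner and all large $d$, there is $b\in\mathcal B$ with $R_T\ge N/13$.

We prove separation by comparing $P_b$ with a simpler law. A *quiz* is a family of laws $\bar P_f$, indexed by $f\in\{0,1\}^N$, under which each $y_t$ is conditionally $\mathcal N(\bar m_t,\bar v_t)$. On $N$ fixed trials $t_1<\dots<t_N$, called the questions, and on the remaining trials, respectively,

$$\bar m_{t_z}=o_{t_z}+(-1)^{f_z}\mu_z,\qquad \bar m_t=o_t .$$

Here $o_t$, $\bar v_t$ and $\mu_z\ge0$ are efficiently computable functions of the earlier outcomes and do not involve $f$. We require that

$$\bar v_t\le20\ell^2,\qquad \mu_z^2\le\bar v_{t_z}\le4,\qquad \bar P_f(\mu_z\ge1\mid y_1,\dots,y_{t_{z-1}})\ge\tfrac12, \tag{7}$$

where $t_0=0$. Write $\bar P_b$ for $\bar P_f$ with $f$ given by (3). By Lemma 4, our problems separate as soon as there is a quiz with

$$\mathrm{KL}(P_b\,\|\,\bar P_b)\le\frac1{200\ell^2}\qquad\text{for all }b\in\mathcal B. \tag{8}$$

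### 4.1 AARCh with Unknown Rates

**Theorem 2.** *Under Assumption 1 there is a separating family with $\mathbf Q_t=\mathbf I/a_t$, $\|\mathbf x_t\|\le1$ and $n\le\operatorname{poly}(d)$. The sequence $a_t$ has a known period $p\le\operatorname{poly}(d)$, the horizon is $T=Np$, and $1/a_t\in\{1,M,M^2,M^3,M^4\}$ for a known $M\le N\operatorname{poly}(d)$.*

*Proof.* Use the rule of Sect. 3.3 with $M=1000\,\ell^2Nh\lambda^2np$. The signal of a probe has norm at most $2\lambda/\sqrt M\le1$.

For each $j$ select one change of one block:

- for odd $j$, the change of $B_j^0$ with variance $M^3$;
- for even $j$ with $b_j=0$, the change of $B_j^0$ on the idle trial after its readings;
- for even $j$ with $b_j=1$, the change of $B_j^1$ on the idle trial after its readings.

Let $\mathbf G_j$ be the selected change divided by its standard deviation. These are independent standard Gaussian matrices.

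When a matrix in (5) is used, it differs from the corresponding slot by a reading error and at most $p$ other changes, all divided by the normalising factor. These terms are independent. By the timetable, each of the other changes has variance at most $M^2$ in an odd block, at most $M$ in an even block $B_j^0$, and 1 in an even block $B_j^1$. Every entry of the difference therefore has variance at most $2p/M$.

Hence the outcome of a probe is $o+\xi(\text{slots})+\Delta_t+\varepsilon_t$, and the Cauchy–Schwarz inequality gives $\mathbb E_b\Delta_t^2\le8\lambda^2np/M$. Apply Lemma 3 with $K=M^4$, $n_0=n$ and $\Lambda=pM^3$. For large $d$ we have $K\le4^d$, and the idealised law satisfies

$$\mathrm{KL}(P_b\,\|\,\bar P_b)\le\frac{3Nn(pM^3+2)}{2M^4}+\frac{4Nh\lambda^2np}{M}\le\frac{5Nh\lambda^2np}{M}=\frac1{200\ell^2}.$$

Under the idealised law, the matrices $\mathbf G_j$ of a period are independent of all readings and of the outcomes of earlier periods. The probes of the period thus form an exact episode, shifted by known numbers. By Lemmas 1 and 3 the law is a quiz, whose questions are the last probes of the episodes. Lemma 4 completes the proof. ∎

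### 4.2 Linear Regression at a Constant Rate

**Theorem 3.** *Under Assumption 1 there is a separating family in which $\mathbf Q_t=\mathbf Q$ does not depend on $t$ and is diagonal with entries 0 and 1. It has $\|\mathbf x_t\|\le\sqrt2$, $n\le\operatorname{poly}(d)$ and $N\le T\le N^2\operatorname{poly}(d)$.*

*Proof.* Use the rule of Sect. 3.4. It has $n_0=n/2\le\operatorname{poly}(d)$ cells. Put

$$\Lambda=n_0(d+1)+W+h,\qquad K=300\,\ell^2Nn_0(\Lambda+2).$$

Then $T=N(K+\Lambda)\le N^2\operatorname{poly}(d)$. The signals of readings have norm at most $\sqrt2$. By Lemma 2, the signal of a probe has squared norm at most $\alpha^2\|\xi\|^2(1+\delta)/W\le1$.

By (6), the outcome of a probe depends on the changes during the first $K$ trials of any period only through earlier outcomes. Lemma 3 therefore applies with $\Delta_t=0$, and it gives (8).

It remains to identify the idealised law. The variable $\omega_i(t)-\hat\omega_i$ in (6) is the movement since the reading minus the reading error $\zeta$. Under the idealised law, both terms are independent of all outcomes before the episode. For $\zeta$ this follows from (4), because $\hat\omega$ no longer involves $\zeta$. Given those outcomes, the processes $X$ are independent and centred Gaussian, with covariances $W_X+\min(t,t')$, where time is counted within the episode.

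By Lemma 2, the substitute for an active slot on probe $t$ can be represented as $\mathbf G_j+\sqrt\delta\,\mathbf E_{j,t}$, where all these matrices are independent and standard Gaussian. The substitute for an inactive slot is zero. The outcome is therefore $\alpha\,\xi(\text{slots})$ plus fresh centred Gaussian noise of variance

$$\alpha^2\delta\|\xi\|^2/2+1=\alpha^2.$$

So it is exactly $\alpha$ times the result of a probe. Since $1\le\alpha^2\le2$, Lemmas 1 and 3 give (7), and Lemma 4 applies. ∎

### 4.3 KAARCh with an Unknown Kernel

**Theorem 4.** *Under Assumption 1 there is a separating family in which $a_t=1$ for all $t$ and the kernel is a sum of $\ell$ out of $2\ell$ known, efficiently computable kernels. It has $k(\mathbf x_t,\mathbf x_t)\le1$ and $N\le T\le N\operatorname{poly}(d)$.*

*Proof.* Use the rule of Sect. 3.5, for which $T=W+Nh$. The cells of an episode are independent of all earlier outcomes and satisfy the hypothesis of Lemma 2. The norm bound for probes and the last paragraph of the previous proof apply to $P_b$ itself. Thus $P_b$ is a quiz law, and (8) holds with divergence zero. ∎

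## 5 Discussion

Taking $N=d^c$ with a large constant $c$ makes any fixed $\operatorname{poly}(d)$ smaller than $T^\tau$. This gives the table in the introduction.

**Corollary 1.** *Let Assumption 1 hold and let $\tau>0$. In Theorems 2–4, $N$ can be chosen so that $51\ell\le T^\tau$, the linear problems have dimension at most $T^\tau$, and the following holds. For all large $d$, every efficient learner has, for some candidate, regret at least $T^{1-\tau}$ in Theorems 2 and 4, and at least $T^{1/2-\tau}$ in Theorem 3.*

A natural way to choose the $a_t$ is to minimise the loss bound of [1]. By (2), this is the same as maximising the marginal likelihood. Even with all the data available, an efficient algorithm cannot come close to the minimum.

**Corollary 2.** *In the setting of Theorem 2, let $N\ge dp$. Suppose that an efficient algorithm sees all $T$ examples and returns one of the $5^p$ periodic schedules, $\hat a$. For all large $d$ there is a candidate $b$, with schedule $a^b$, such that $\Phi(\hat a)\ge\Phi(a^b)+N/60$ with $P_b$-probability at least $0.9$.*

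*Proof.* We denote laws and their densities by the same symbols. Let $\bar P$ be the average of $\bar P_f$ over all $f\in\{0,1\}^N$. On each question its conditional law is the even mixture of the two signs. If $\mu_z\ge1$, then by (10) this mixture is at distance at least $1/6$ from the conditional law under $\bar P_f$. Their Hellinger affinity is then at most $\sqrt{1-1/36}\le1-1/72$.

By (7), the expectation of $\sqrt{\bar P/\bar P_f}$ under $\bar P_f$ is at most $(1-1/144)^N$. Markov's inequality gives $\ln(\bar P_f/\bar P)\ge N/100$ with probability $1-o(1)$.

For uniformly random $f$ the outcomes have law $\bar P$. With probability at least $0.99$, all schedules $a$ then satisfy $P_a\le100\cdot5^p\bar P$. Hence, with probability at least $0.99-o(1)$,

$$\ln\bar P_f-\ln P_{\hat a}\ge N/100-O(p).$$

An oracle algorithm can simulate the quiz, as in Lemma 4, and evaluate the left-hand side to within 1. By Assumption 1, the inequality has $\bar P_b$-probability at least $0.99-o(1)$ for some $b$. By (8), its $P_b$-probability is at least $0.94-o(1)$. Finally, $\bar P_b\le100P_b$ with $P_b$-probability at least $0.99$. When both events occur, $\Phi(\hat a)-\Phi(a^b)\ge N/50-O(p)\ge N/60$. ∎

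The role of feedback can be seen in one identity. If the matrices $\mathbf V_j$ of an episode were fixed in advance, then for $j\le\ell-2$ we would have

$$\mathbb E\bigl[\mathbf Y_j\mathbf V_j\mathbf Y_{j+1}'\bigr]=-\lambda^2(q-5j)\bigl(\boldsymbol\Pi_{j+1}^{b_{j+1}}\bigr)',$$

so sample covariances would disclose the instructions. The rule chooses $\mathbf V_j$ so that $\mathbf Y_j\mathbf V_j=0$.

Our rules are built for the purpose, and the number of unknown parameters grows with $d$. We make no claim about particular forms of feedback, such as autoregression. The exponent $1/2$ in Theorem 3 comes from waiting for about $N$ trials before reusing the coordinates. We do not know whether it is optimal.

## Appendix

**Lemma 1.** *The first $h-1$ results of episode $z$ are independent centred Gaussian variables. Their variances are at most $1+2\lambda^2$ and do not depend on $b$. Given these results, the last one is Gaussian with mean $(-1)^{f_z}\mu$, where*

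$$\mu=\min\{1,\ \rho\|\mathbf g\|/(2\sqrt\ell)\},$$

*and with a variance in $[1,2]$ that depends only on $\mathbf r$ and $\ell$. The probability that $\mu=1$ is at least $1/2$.*

*Proof.* Put $\boldsymbol\Sigma_1=\mathbf I$, $\boldsymbol\Sigma_{j+1}=\boldsymbol\Pi_j^{b_j}\boldsymbol\Sigma_j$ and $\mathbf H_j=\lambda\boldsymbol\Sigma_j'\mathbf G_j$. Then

$$\lambda(\mathbf Z_j-\mathbf A_{j+1})=\boldsymbol\Sigma_{j+1}(\mathbf H_j-\mathbf H_{j+1}),\qquad \lambda\mathbf A_1=\mathbf H_1,\qquad\lambda\mathbf Z_\ell=\boldsymbol\Gamma^{f_z}\mathbf H_\ell .$$

For a list of $\ell$ matrices of the same size, call the vector of their entries in a fixed position a *fibre*. We claim that, given $\mathbf Y_1,\dots,\mathbf Y_{j-1}$, the fibres of $(\mathbf H_i\mathbf U_j)_{i\le\ell}$ are independent $\mathcal N(0,\mathbf J_j^{-1})$.

This holds for $j=1$. Assume it for $j$. The matrix $\boldsymbol\Sigma_{j+1}'\mathbf Y_j$ contains one observation of each fibre, along $\mathbf e_j-\mathbf e_{j+1}$ and with standard noise. Its entries are independent centred Gaussian variables with the common variance

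$$1+(\mathbf e_j-\mathbf e_{j+1})'\mathbf J_j^{-1}(\mathbf e_j-\mathbf e_{j+1})\le1+2\lambda^2.$$

Permuting rows does not change this law, so $\mathbf Y_j$ has it too. Gaussian conditioning gives

$$\mathbf H_i\mathbf U_j=c_i\boldsymbol\Sigma_{j+1}'\mathbf Y_j+\mathbf R_i,$$

where the $c_i$ are numbers and the fibres of $(\mathbf R_i)$ are independent $\mathcal N(0,\mathbf J_{j+1}^{-1})$, independently of $\mathbf Y_j$. Multiplication on the right by $\mathbf V_j$ removes the first term. It keeps the fibres of the second term independent with the same law, since $\mathbf V_j$ has orthonormal columns. The claim follows.

Thus $\mathbf r\sim\mathcal N(0,v\mathbf I)$ given the links, where $v=1+(\mathbf J_\ell^{-1})_{11}\le1+\lambda^2$. The all-ones vector $\mathbf 1$ is an eigenvector of $\mathbf J_\ell$ with eigenvalue $\lambda^{-2}$, so $v\ge\lambda^2/\ell=4\ell$. Given $\mathbf r$ as well,

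$$\mathbf H_\ell\mathbf u\sim\mathcal N\bigl(\rho\mathbf r,\ (\mathbf J^{-1})_{\ell\ell}\,\mathbf I\bigr).$$

The inverse of $\mathbf J-\lambda^{-2}\mathbf I$ is $(\min(i,j))_{i,j}$. Hence the diagonal entries of $\mathbf J^{-1}$, and so all its entries, are at most $\ell$ in absolute value. From $\mathbf J\mathbf 1=\lambda^{-2}\mathbf 1+\mathbf e_1$ we get $\rho\ge1-\ell^2/\lambda^2=3/4$.

Since $\mathbf g'\boldsymbol\Gamma^{f_z}\mathbf r=(-1)^{f_z}\|\mathbf g\|^2/2$, the last result has the stated mean. Its variance is $1+\sigma^2\|\mathbf g\|^2(\mathbf J^{-1})_{\ell\ell}\le2$.

Finally, $\mu=1$ whenever $\|\mathbf g\|^2\ge2v$. Four singular values of $\mathbf I-\boldsymbol\Gamma$ are at least $2\sin(\pi/5)>1$. This event therefore has probability at least $\Pr(\chi_4^2\ge2)=2/e>1/2$. ∎

**Lemma 2.** *Let $X_\iota$ be $1+h(h+1)/2$ independent centred Gaussian processes on $\{1,\dots,h\}$ with covariances $W_\iota+\min(t,t')$, where $W_\iota\ge W=2h^2/\delta$. There are explicit coefficients $c_{\iota t}$ for which $G(t)=\sum_\iota c_{\iota t}X_\iota(t)$ has covariance $1+\delta\mathbf 1_{t=t'}$. They satisfy $\sum_\iota c_{\iota t}^2\le(1+\delta)/W$.*

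*Proof.* Index the processes by 0, by the pairs $t<t'$, and by $t=1,\dots,h$. Put

$$G(t)=\frac{X_0(t)}{\sqrt{W_0}}+\sum_{t'>t}\kappa_{tt'}X_{tt'}(t)-\sum_{t'<t}\kappa_{t't}X_{t't}(t)+\kappa_tX_t(t),\qquad \kappa_{tt'}^2=\frac{t}{W_0(W_{tt'}+t)}.$$

For $t<t'$, the only processes common to $G(t)$ and $G(t')$ are $X_0$ and $X_{tt'}$. The covariance is $1+t/W_0-t/W_0=1$.

Each of the $h-1$ terms in the two sums has variance at most $t/W_0$. Without its last term, $G(t)$ therefore has variance at most $1+h^2/W=1+\delta/2$. Choose $\kappa_t$ to bring the variance to $1+\delta$. The bound on the coefficients follows from $\operatorname{Var}X_\iota(t)\ge W$. ∎

**Lemma 3.** *Consider $N$ periods with a common timetable and common variances, and $n_0$ directions whose values are independent random walks. Assume the following.*

- *Each period opens with idle trials on which every walk moves with total variance $K\le4^d$. In the rest of the period it moves with total variance at most $\Lambda$.*
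- *Each direction is read once per period. All other trials are idle or are probes.*
- *The outcome of a probe is $\phi_t+\Delta_t+\varepsilon_t$, where $\phi_t$ and $\Delta_t$ are functions of the earlier outcomes and the minor variables up to trial $t$. The minor variables are the changes outside the openings and the noise outside the probes.*

*Write the difference of successive estimates $\hat\omega$ of a direction, starting from 0, as $\Omega+\psi$, where $\Omega$ is its movement in the intervening opening. Define the idealised law $\bar P$ by deleting every $\psi$ and every $\Delta_t$, and generating the outcomes of readings by (4). Then the true law $P$ satisfies*

$$\mathrm{KL}(P\,\|\,\bar P)\le\frac{3Nn_0(\Lambda+2)}{2K}+\frac12\sum_t\mathbb E_P\Delta_t^2 .$$

*Under $\bar P$, each outcome of a reading is conditionally Gaussian with variance at most 6. Its conditional mean and variance are efficiently computable without knowing the candidate.*

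*Proof.* The variable $\psi$ is the movement outside the openings between the two readings, plus the difference of the two reading errors. It is a function of the minor variables, and $\mathbb E\psi^2\le3(\Lambda+2)$.

Fix the minor variables, which have the same law in both experiments. All outcomes are then determined by the differences of estimates and the outcomes of probes, listed in order of time. Given its predecessors in this list, a difference has law $\mathcal N(\psi,K)$ under $P$ and $\mathcal N(0,K)$ under $\bar P$. For a probe the two laws are $\mathcal N(\phi_t+\Delta_t,1)$ and $\mathcal N(\phi_t,1)$. The divergences are $\psi^2/(2K)$ and $\Delta_t^2/2$. The chain rule and data processing give the bound.

Under $\bar P$, the outcomes of a reading are

$$(\hat\omega_{\mathrm{previous}}+\Omega)\mathbf c+(\boldsymbol\eta-\zeta\mathbf c),$$

with $\Omega$ and $\boldsymbol\eta$ independent of each other and of the earlier outcomes. This is a Gaussian vector with known mean and covariance. Its first entry has variance at most $4^{-d}K+1+4^{-d}d\le3$. Each later entry minus twice its predecessor is $\varepsilon_t-2\varepsilon_{t-1}$ plus a multiple, at most 1, of one unit change. Its conditional variance is therefore at most 6. ∎

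**Lemma 4.** *Under Assumption 1, each family of Sect. 3 separates if the quiz obtained for it in Sect. 4 satisfies (8).*

*Proof.* The divergence of $\mathcal N(m,v)$ from $\mathcal N(\bar m,\bar v)$ is at least $(m-\bar m)^2/(2\bar v)$. By the chain rule, (7) and (8),

$$\mathbb E_b\sum_t(m_t-\bar m_t)^2\le\frac15. \tag{9}$$

Two normal laws with equal variances, whose means are $2x\le2$ standard deviations apart, are at total variation distance at least $2x/3$. So (7) gives

$$\mathrm{TV}\bigl(\mathcal N(\mu_z,\bar v_{t_z}),\,\mathcal N(-\mu_z,\bar v_{t_z})\bigr)\ge\mu_z/3. \tag{10}$$

(a) Let $P^*$ be the uniform mixture of $\bar P_b$ over $b\in\mathcal B$, and let $\gamma_t$ be its conditional mean. Outside the questions, $\gamma_t=\bar m_t$. On question $z$, let $\pi$ be the posterior weight of the wrong sign. Then $|\gamma_t-\bar m_t|=2\pi\mu_z$. By (10), the conditional laws of $y_t$ under $\bar P_b$ and $P^*$ are at distance at least $\pi\mu_z/3$.

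Compare both laws with the conditional law under $P_b$. The triangle inequality, Pinsker's inequality and the chain rule give

$$\mathbb E_b\sum_t(\gamma_t-\bar m_t)^2\le36\bigl(\mathrm{KL}(P_b\|\bar P_b)+\mathrm{KL}(P_b\|P^*)\bigr)\le36\Bigl(\frac1{100\ell^2}+\ell\ln2\Bigr),$$

where we used $P^*\ge2^{-\ell}\bar P_b$. Together with (9), this yields $R_T\le51\ell$.

(b) Given an efficient learner $S$, consider the following oracle algorithm. It asks for $f_1,\dots,f_N$, samples the outcomes from $\bar P_f$, computes the signals by the rule, and runs $S$. It then picks $z$ uniformly and accepts if

$$\mu_z\ge1\quad\text{and}\quad(-1)^{f_z}(\gamma_{t_z}-o_{t_z})\le0.$$

None of this requires the key.

The simulation can be carried out with finite precision. It uses polynomially many Gaussian samples, arithmetic operations, minima and square roots. The only quantities that can be close to zero when we divide or take a root come from $\|\mathbf g\|$, $\|(\hat\omega_1,\hat\omega_2)\|$ and the Gram–Schmidt pivots. The product of the pivots is the absolute determinant of a $5\times5$ Gaussian matrix. Outside an event of negligible probability, these quantities have at most exponential reciprocals and all intermediate values are at most exponential. Polynomially many bits thus reproduce the rounded inputs of $S$ up to negligible total variation. To make the test equally stable, both of its comparisons may be given independent, uniformly random tolerances in $[0,2^{-d}]$. This changes the estimates below by a factor $1-o(1)$.

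If the oracle is a random function, then $f_z$ is independent of everything before $y_{t_z}$. By (7), the algorithm accepts with probability at least $1/4$. By Assumption 1, there is $b\in\mathcal B$ for which it accepts with probability at least $1/4-o(1)$.

By (8) and Pinsker's inequality, replacing $\bar P_b$ with $P_b$ lowers this probability by at most $1/20$. Acceptance implies $(\gamma_{t_z}-\bar m_{t_z})^2\ge1-o(1)$. For large $d$, (9) now gives

$$\frac N6\le\mathbb E_b\sum_t(\gamma_t-\bar m_t)^2\le2R_T(S,b)+\frac25,$$

and hence $R_T(S,b)\ge N/13$. ∎
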